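# The Extent of Irregularity and Nonuniqueness for Quotients of Haar Spaces on an Interval

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This paper determines how large the feasible set of a rational restricted range problem must be to guarantee regularity, and how large a set of best rational approximations can be. Throughout, $P$ and $Q$ are Haar subspaces of the real space $C[0,1]$, of dimensions $n\ge2$ and $m\ge2$, and
$$Q_+=\{q\in Q: q>0 \text{ on } [0,1]\},\qquad R=\{p/q: p\in P,\ q\in Q_+\}.$$
No differentiability is assumed. The *dimension* of a subset of $R$ is the largest $d$ for which it contains a homeomorphic copy of the $d$-cube.

Warth [1] proved that best approximations satisfy the local Kolmogoroff condition at regular points. For a Haar space with bounds $l<u$, he showed that two feasible functions suffice for regularity [1, Example 3]. The same is asserted there for rational functions, and it is used in [1, Section 7(a)] for quotients of arbitrary finite-dimensional spaces.

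His argument carries over when all the spaces $P+rQ$, $r\in R$, are Haar spaces. This condition is also sufficient [2, 3] and necessary [4] for uniqueness of best uniform approximations. Lorentz asked which pairs $P,Q$ give uniqueness, and Pinkus [5] found sufficient conditions which he conjectured to be necessary. These results do not measure the failure when the condition is violated. For linear families this is done by Rubinstein's theorem [6] on the dimension of the set of best approximations. We know of no earlier determination of that dimension for quotients of Haar spaces.

Let $\Pi_k(\varphi)=\operatorname{span}\{1,\varphi,\dots,\varphi^k\}$. Call the pair $(P,Q)$ *ordinary* if
$$P=\alpha\,\Pi_{n-1}(\varphi),\qquad Q=\beta\,\Pi_{m-1}(\varphi),$$
with $\alpha,\beta$ continuous and positive and $\varphi$ continuous and strictly monotone. Call it *proportional* if $P=\sigma Q$ for a positive continuous $\sigma$. Put
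$$\kappa=\begin{cases}0&\text{if the pair is ordinary},\\ n-2&\text{if it is proportional and not ordinary},\\ \min(n,m)-1&\text{otherwise.}\end{cases}$$
A proportional pair with $n=2$ is ordinary, so $\kappa=0$ only in the first case. We prove the following.

(A) The largest dimension of a set of best uniform approximations from $R$ is exactly $\kappa$.

(B) A restricted range problem with $l<u$ is regular if its feasible set has dimension greater than $\kappa$.

(C) If the pair is not ordinary, then for every norm dominated by a multiple of the uniform norm there is such a problem, with a feasible set of dimension $\kappa$, whose unique solution violates the local Kolmogoroff condition.

Thus two feasible functions guarantee regularity only for ordinary pairs. For every other pair, irregularity and nonuniqueness occur in dimension at least $\min(n,m)-2$, however close the pair is to an ordinary one. The case $\kappa=0$ of (A) also answers Lorentz's question for the pairs considered here.

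## 2. CRITICAL PAIRS

We write $\delta_x$ for evaluation at $x$. A *relation* of a function space $U$ on a finite set $Z$ is a vector $c\in\mathbb R^Z$ such that $\sum_Z c(x)\delta_x$ vanishes on $U$.

Let $U$ be a Haar space of dimension $d<|Z|$. Its relations on $Z$ form a space of dimension $|Z|-d$, whose annihilator is $U|_Z$. Every nonzero relation has at least $d+1$ nonzero entries, and some relation has no zero entry. We also use two classical facts [7, Chapters I and II]. First, $U$ contains a positive function. Second, by Krein's theorem, $U$ contains a nonzero nonnegative function vanishing on any given set of weight at most $d-1$, where interior points have weight 2 and endpoints weight 1.

For $r\in R$ let $T_r=P+rQ$. Then $\dim T_r\le n+m-1$, and $r$ is called *normal* if equality holds. Equivalently, the pairs $(p,q)\in P\times Q$ with $p=rq$ form a line.

DEFINITION. Let $r\in R$ and let $Z\ne\varnothing$ be finite. The pair $(r,Z)$ is *critical* if $T_r$ has a relation $c$ on $Z$ with no zero entry. We put
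$$V(r,Z)=\{g\in T_r: g|_Z=0\},\qquad W(r,Z)=\{(p,q)\in P\times Q: p=rq\text{ on }Z\}.$$

The condition says that $c$ is a relation of $P$ and $rc$ is a relation of $Q$. In particular $|Z|>n$, and only the values of $r$ on $Z$ matter. For $r'=p'/q'\in R$ we have $q'(r'-r)\in T_r$. Hence
$$c\,(r'-r)\ge0\text{ on }Z\quad\Longrightarrow\quad r'=r\text{ on }Z.\tag{1}$$

For a proportional pair we may divide $P$ by $\sigma$. In Sections 2–5 we therefore assume $P=Q$ in that case.

LEMMA 1. *Every critical pair satisfies $\dim V(r,Z)\le\kappa$.*

*Proof.* If $T_r$ is a Haar space, then $|Z|>\dim T_r$ and $V(r,Z)=\{0\}$. This covers $r=0$, and it covers ordinary pairs [3, Chapter 5].

If $r\neq0$, then $r$ has at most $n-1$ zeros. So $rc$ is a nonzero relation of $Q$, and $r$ is nonzero at more than $m$ points of $Z$. Thus $\dim T_r|_Z\ge\max(n,m)$, which gives $\dim V(r,Z)\le\min(n,m)-1$.

Let $P=Q$. The bound improves to $n-2$ unless $T_r|_Z=P|_Z$. In that event let $c'\ne0$ be a relation of $P$ on $n+1$ points of $Z$. Then $rc'$ is also a relation, so $r=p/q$ takes a constant value $\theta$ at these points. Hence $p=\theta q$, and $T_r=P$ is a Haar space. ∎

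The next lemma is the reason why intermediate values of $\kappa$ do not occur. It is suggested by the fact that a general hyperplane section of an irreducible nondegenerate variety spans the hyperplane [8, Lecture 18].

LEMMA 2. *Let $(r,Z)$ be critical and $W=W(r,Z)$. Then one of the following holds.*

(a) *$p=rq$ on $[0,1]$ for every $(p,q)\in W$.*

(b) *There is a normal $r_0\in R$ with $r_0=r$ on $Z$ and $\dim V(r_0,Z)=\dim W-1$. Moreover there is an infinite set $Y$ in which each nonzero element of $V(r_0,Z)$ has only finitely many zeros.*

*Proof.* For $\xi=(p,q)$ and $\xi'=(p',q')$ in $W$ let
$$\omega_x(\xi,\xi')=p'(x)q(x)-p(x)q'(x).$$
If all the forms $\omega_x$ vanish, take for $\xi$ a representation of $r$ to obtain (a).

Otherwise $\{x:\omega_x\neq0\}$ is open and nonempty. Among its infinite subsets choose $Y$ so that the restriction of $\operatorname{span}(PQ)$ to $Y$ has least dimension. Then a member of $\operatorname{span}(PQ)$ with infinitely many zeros in $Y$ vanishes on $Y$. Put
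$$K(\xi)=\{\xi'\in W:\omega_x(\xi,\xi')=0\text{ for all }x\in Y\}.$$
This is the kernel of a matrix depending linearly on $\xi$. Choose $\xi_0=(p_0,q_0)$ to minimize $\dim K$ on the nonempty open set $W\cap(P\times Q_+)$. We claim that $K(\xi_0)=\mathbb R\xi_0$.

Let $\xi_1=(p_1,q_1)\in K(\xi_0)$. The rank of the matrix is constant near $\xi_0$. So there is a smooth map $f$ near $\xi_0$ with $f(\xi)\in K(\xi)$ and $f(\xi_0)=\xi_1$. Let $J:W\to W$ be its derivative at $\xi_0$.

For $x\in Y$ put $\theta_x=q_1(x)/q_0(x)$. Then also $p_1(x)=\theta_xp_0(x)$. Differentiating $\omega_x(\xi,f(\xi))=0$ gives
$$0=\omega_x(h,\xi_1)+\omega_x(\xi_0,Jh)=\omega_x\big(\xi_0,(J-\theta_x)h\big)\qquad(h\in W).$$
Since $\omega_x\ne0$, evaluation at $x$ maps $W$ onto $\mathbb R^2$. As $q_0(x)>0$, the functional $\omega_x(\xi_0,\cdot)$ is nonzero. Therefore $\theta_x$ is an eigenvalue of $J$.

Some eigenvalue $\theta$ occurs for infinitely many $x$, and so $q_1=\theta q_0$. Then $p_1-\theta p_0$ vanishes on $Z$, hence everywhere. This proves the claim.

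Let $r_0=p_0/q_0$. The map $(p,q)\mapsto p-r_0q$ sends $P\times Q$ onto $T_{r_0}$, and the preimage of $V(r_0,Z)$ is $W$. By the claim its kernel is $\mathbb R\xi_0$, and no nonzero $g\in V(r_0,Z)$ vanishes on $Y$. Since $q_0g\in\operatorname{span}(PQ)$, we obtain (b). ∎

## 3. MULTIPLIERS

Alternative (a) produces functions that multiply one space into another. We need to know that only ordinary pairs have many of these. Statements of this kind about products of minimal dimension are known; see [9] and the analog of Vosper's theorem in [10, Section 4]. We prove the versions that we use. In this section, functions that agree off a finite set are identified.

LEMMA 3. (a) *Let $t$ take each value only finitely often. If $U\subset C[0,1]$ has dimension $k\ge1$ and $\dim(U+tU)\le k+1$, then $U=\beta\,\Pi_{k-1}(t)$ for some $\beta$.*

(b) *If $P=\alpha\,\Pi_{n-1}(t)$ and $Q=\beta\,\Pi_{m-1}(t)$ off a finite set, for any functions $\alpha,\beta,t$, then $(P,Q)$ is ordinary.*

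*Proof.* (a) Let $U_j=\{f: f,tf,\dots,t^jf\in U\}$. Then $U_{j+1}$ is the kernel of the map $f\mapsto t^{j+1}f$ from $U_j$ to $(U+tU)/U$. The dimension drops by at most one at each step, so $U_{k-1}$ contains some $\beta\ne0$. The functions $\beta t^j$ are independent, since a nonzero polynomial in $t$ has finitely many zeros.

(b) Let $p_j\in P$ represent $\alpha t^j$. By the Haar condition, $x\mapsto[p_0(x):\dots:p_{n-1}(x)]$ is a continuous injection into projective space. On a dense set, and hence everywhere, its values lie on the embedded circle $[1:s:\dots:s^{n-1}]$, $s\in\mathbb R\cup\{\infty\}$.

So $t$ extends to a continuous injection of $[0,1]$ into $\mathbb R\cup\{\infty\}$. Such a map omits a value, and therefore a Möbius transform $\varphi$ of $t$ is real, continuous and strictly monotone. After changing $\alpha$ and $\beta$, the two representations hold with $\varphi$ in place of $t$ and with $\alpha\in P$, $\beta\in Q$. By continuity they hold everywhere. A Haar space has no common zero, so we may take $\alpha,\beta>0$. ∎

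LEMMA 4. *Let $U,U'$ be Haar spaces of dimensions $k\ge2$ and $k+s-1$, where $s\ge2$. If $SU\subset U'$ for an $s$-dimensional space $S\subset C[0,1]$, then $(U,U')$ is ordinary.*

*Proof.* Multiplication by a positive element of $U$ shows that nonzero elements of $S$ have finitely many zeros. Choose $s-2$ points and independent $\sigma_0,\sigma_1\in S$ vanishing there. Then $\sigma_0U+\sigma_1U$ lies in the subspace of $U'$ vanishing at these points, which has dimension $k+1$. Lemma 3(a), with $t=\sigma_1/\sigma_0$, gives $U=\beta\,\Pi_{k-1}(t)$.

Next choose $k-2$ points $x_i$ outside the exceptional finite set, and let $f=\beta\prod_i(t-t(x_i))$. Both $f$ and $tf$ belong to $U$ and vanish at the $x_i$. So $\dim(fS+tfS)\le s+1$, and Lemma 3(a) gives $S=\gamma\,\Pi_{s-1}(t)$. Comparing dimensions, $U'=\beta\gamma\,\Pi_{k+s-2}(t)$. Now apply Lemma 3(b). ∎

## 4. POSITIVE DENOMINATORS

We need critical pairs with few points. When $n<m$ or $P=Q$, the difficulty is to make the denominator positive on the whole interval.

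DEFINITION. A space $U\subset C[0,1]$ of dimension $d$ is *oriented* if its nonzero elements have finitely many zeros, and it has a basis $f_1,\dots,f_d$ with $\det(f_i(x_j))\ge0$ whenever $x_1<\dots<x_d$. Put $\hat\delta_x=\delta_x/\|\delta_x\|\in U^*$; this is defined for all but finitely many $x$. An *end functional* at 0 (or 1) is a limit of $\hat\delta_x$ along a sequence of interior points tending to 0 (or 1).

Haar spaces are oriented. For oriented $U$, end functionals exist by compactness, and a proper subspace of $U^*$ contains $\delta_x$ for only finitely many $x$.

LEMMA 5. *Let $U$ be oriented, of dimension $d$.*

(a) *If $d\ge2$, the kernel of an end functional is oriented.*

(b) *If $d$ is odd, the nonnegative functions in $U$ span $U$.*

*Proof.* (a) Take a basis with all but one element in the kernel. Divide the first (or last) column of the determinant by $\|\delta_x\|$ and pass to the limit.

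(b) Let $\Gamma$ be the closure of the set of all $\hat\delta_x$. If $0\notin\operatorname{con}\Gamma$, separation gives an open set of nonnegative functions in $U$.

Otherwise take a minimal set $v_1,\dots,v_k\in\Gamma$ satisfying a linear dependence with positive coefficients. Then $2\le k\le d+1$, and the $v_i$ span a space of dimension $k-1$. After renumbering and passing to subsequences, $v_i=\lim_\nu\hat\delta_{x_{i\nu}}$, where $x_{1\nu}<\dots<x_{k\nu}$ and each sequence converges.

In a closed interval containing none of the limit points, choose $d+1-k$ points whose evaluations span $U^*$ together with the $v_i$. List all these functionals as $e_0,\dots,e_d$ in the order of their points. By Cramer's rule, their only dependence, up to a factor, is $\sum(-1)^j\Delta_je_j=0$ with minors $\Delta_j\ge0$. So all the $v_i$ occupy positions of the same parity.

But the added points form a single block. If $k\ge3$, two of the $v_i$ are adjacent. If $k=2$, their positions differ by 1 or by $d$. Each case is a contradiction. ∎

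LEMMA 6. *If $n<m$, there is a critical pair $(r,Z)$ with $|Z|=m+1$ such that $r$ has no zero in $Z$.*

*Proof.* Put $U_m=Q$. For $j=m,\dots,n+1$ let $\lambda_j$ be an end functional of $U_j$ at 0, and let $U_{j-1}=\ker\lambda_j$. These spaces are oriented. We first solve the problem for $U_n$ with a nonnegative denominator, and then add $m-n$ points near 0.

*Step 1.* Let $v$ be an end functional of $U_n$ at 1. Choose successively $x_1,\dots,x_n\in(0,1)$ so that any $n$ of $\delta_{x_1},\dots,\delta_{x_n},v$ are independent on $U_n$. There are nonzero numbers $b_i,c_i$ with
$$\sum b_i\delta_{x_i}+v=0\ \text{ on }U_n,\qquad \sum c_i\delta_{x_i}+\delta_1=0\ \text{ on }P.$$
The maps
$$q\mapsto(b_1q(x_1),\dots,b_nq(x_n),v(q)),\qquad p\mapsto(c_1p(x_1),\dots,c_np(x_n),p(1))$$
are isomorphisms onto the vectors with sum zero. Equating them defines an isomorphism $\Psi:U_n\to P$, which carries $\ker v$ onto $\{p:p(1)=0\}$.

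Apply Lemma 5(b) to $U_n$ if $n$ is odd, and to $\ker v$ if $n$ is even. In both cases the span of the nonnegative cone of $U_n$ contains $\ker v$. Since $P$ is Haar and $n\ge2$, none of the functionals
$$q\mapsto(\Psi q)(x),\qquad x\in\{0,x_1,\dots,x_n\},$$
vanishes on $\ker v$. Hence there is $q_0\ge0$ in $U_n$ at which all of them are nonzero.

Now replace $v$ and $\delta_1$ by $\hat\delta_x$ and $\delta_x$, where $x$ is far along the sequence defining $v$ and $q_0(x)\ne0$. The coefficients and $\Psi$ change arbitrarily little. We obtain a set $Z_n\subset(0,1)$ of $n+1$ points whose evaluations span $U_n^*$, relations $b^{(n)}$ of $U_n$ and $c^0\ne0$ of $P$ on $Z_n$, and $p_0\in P$, such that
$$a^0:=b^{(n)}q_0=c^0p_0\ \text{ on }Z_n,\qquad p_0\text{ has no zero in }Z_n\cup\{0\}.$$

*Step 2.* Suppose the evaluations on $Z_{j-1}$ span $U_{j-1}^*$, and $b^{(j-1)}$ is a relation of $U_{j-1}$ on $Z_{j-1}$. On $U_j$ we then have
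$$\sum b^{(j-1)}(x)\delta_x+\gamma\lambda_j=0$$
for some $\gamma$. The $\delta_x$ $(x\in Z_{j-1})$ and $\lambda_j$ span $U_j^*$.

Replace $\lambda_j$ by $\hat\delta_y$, with $y$ far along its defining sequence. The functionals still span, and they satisfy a dependence with arbitrarily close coefficients. This is a relation $b^{(j)}$ of $U_j$ on $Z_j=Z_{j-1}\cup\{y\}$. The entry $b^{(j)}(y)q_0(y)$ is arbitrarily small, because $\hat\delta_y(q_0)\to\lambda_j(q_0)=0$.

After $m-n$ steps, add to $q_0$ a sufficiently small element of $Q_+$. For every $\eta>0$ we obtain a set $Z=Z_n\cup D$ of $m+1$ points with $D\subset(0,\eta)$, a nonzero relation $b$ of $Q$ on $Z$, and $q\in Q_+$, such that $a=bq$ is within $\eta$ of $(a^0,0)$. The entries of $a$ are nonzero and have sum zero.

*Step 3.* Let $H$ be a complement of $\mathbb Rp_0$ in $P$. For $p\in p_0+H$ near $p_0$, consider the equations
$$\sum_{x\in Z}a(x)\frac{p'(x)}{p(x)}=0\qquad(p'\in H).\tag{2}$$
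Regard $a$ and the points of $D$ as parameters. When $a=(a^0,0)$ and all points of $D$ are at 0, the function $p_0$ is a solution. The derivative there with respect to $p$ is the restriction to $H$ of the symmetric form
$$(p',p'')\mapsto-\sum_{Z_n}c^0p'p''/p_0 .$$
If $p''$ is in the radical of this form on $P$, then $c^0p''/p_0$ is a relation of $P$, so $p''\in\mathbb Rp_0$. Conversely, $p_0$ is in the radical. Thus the form is nondegenerate on $H$.

The left side of (2) and its derivative in $p$ are jointly continuous near this point, since $p_0(0)\ne0$. For small $\eta$, the implicit function theorem gives a solution $p$ without zeros in $Z$. Equation (2) also holds for $p'=p$, because $\sum a=0$. So $c=a/p$ is a relation of $P$ with no zero entry, and $r=p/q$ satisfies $rc=b$. ∎

LEMMA 7. *If $P=Q$, there is a critical pair $(r,Z)$ with $|Z|=n+2$ and $r$ nonconstant.*

*Proof.* Take $n+2$ points $Z$, including 0 and 1. Let $b$ and $\tau b$ be a basis of the relations of $P$ on $Z$, where $b$ has no zero entry. For real $s$ the relation $(\tau-s)b$ has at most one zero entry, so $\tau$ is injective. For $q\in Q$ put
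$$N_q(s)=\sum_{x\in Z}b(x)q(x)\prod_{y\in Z\setminus\{x\}}(s-\tau(y)).$$
Since $\sum bq=\sum\tau bq=0$, this polynomial has degree at most $n-1$. Also $N_q(\tau(x))=0$ if and only if $q(x)=0$.

Suppose no $N_q$ with $q\in Q_+$ has a real zero. By passing to limits, $N_q$ does not change sign when $q\ge0$. Krein's theorem gives a nonzero $q\ge0$ with $\lceil n/2\rceil$ zeros in $Z$: use both endpoints if $n$ is odd, and one if $n$ is even. Then $N_q$ has $\lceil n/2\rceil$ double zeros. So $N_q=0$, and $q=0$, a contradiction.

Hence $N_q(s)=0$ for some $q\in Q_+$ and some real $s$, and necessarily $s\notin\tau(Z)$. The vector $q/(\tau-s)$ is annihilated by $b$ and by $c=(\tau-s)b$. It is therefore the restriction of some $p\in P$. The function $r=p/q$ is nonconstant, and $rc=b$. ∎

## 5. THE LOWER BOUND

THEOREM 8. *If $(P,Q)$ is not ordinary, there is a critical pair $(r_0,Z)$ with $r_0$ normal and $\dim V(r_0,Z)=\kappa$, together with an infinite set $Y$ in which each nonzero element of $V(r_0,Z)$ has finitely many zeros.*

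*Proof.* By Lemmas 1 and 2, it suffices to find a critical pair with $\dim W\ge\kappa+1$ for which alternative (a) of Lemma 2 fails.

*Case 1: $n\ge m$ and the pair is not proportional.* Take any $n+1$ points $Z$ and a nonzero relation $c$ of $P$. The vectors $\rho$ for which $\rho c$ is a relation of $Q$ form a space of dimension $n+1-m$. Each satisfies $\rho\,Q|_Z\subset P|_Z$. So each is the restriction of some $r\in R$, the pair $(r,Z)$ is critical, and $\dim W(r,Z)=m$.

If (a) held for every $\rho$, the space $\{\sigma\in C[0,1]:\sigma Q\subset P\}$ would have dimension at least $n+1-m$. For $n>m$ the pair would be ordinary, by Lemma 4. For $n=m$ we would have $P=\sigma Q$ for some $\sigma$. This $\sigma$ has no zero, so the pair would be proportional.

*Case 2: $n<m$.* Take $(r,Z)$ from Lemma 6, with $r=p/q$, relation $c$, and $b=rc$. For a relation $\tilde c$ of $P$ on $Z$ and $p'\in P$, the vector $\tilde cp'/b$ is annihilated by $b$. It is therefore the restriction of a unique $\Phi_{\tilde c}\,p'\in Q$. Note that $\Phi_c\,p=q$.

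For $\tilde c$ near $c$, the relation $\tilde c$ has no zero entry and $\Phi_{\tilde c}\,p\in Q_+$. Then $\tilde r=p/\Phi_{\tilde c}\,p$ equals $b/\tilde c$ on $Z$. So $(\tilde r,Z)$ is critical, and $W(\tilde r,Z)$ is the graph of $\Phi_{\tilde c}$, of dimension $n$.

If (a) holds for this pair, then $p'=\tilde r\,\Phi_{\tilde c}\,p'$ for all $p'\in P$. Taking $p'>0$ shows that $\tilde r$ has no zero. Hence $\sigma=1/\tilde r$ is continuous, $\sigma P\subset Q$, and $\sigma=\tilde c/b$ on $Z$. If this happened for all $\tilde c$ near $c$, these multipliers would span a space of dimension at least $m+1-n$. By Lemma 4 the pair would be ordinary.

*Case 3: $P=Q$.* Take $(r,Z)$ from Lemma 7, with relation $c$. The requirement $rq|_Z\in P|_Z$ consists of two linear conditions on $q$, and the one given by $c$ always holds. So $\dim W(r,Z)\ge n-1$.

If (a) held, there would be an $(n-1)$-dimensional $U\subset P$ with $rU\subset P$. The nonconstant function $r$ is a quotient of two elements of $P$, so it takes each value finitely often. Lemma 3(a) would give $P=U+rU=\beta\,\Pi_{n-1}(r)$, and the pair would be ordinary by Lemma 3(b). ∎

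## 6. UNIQUENESS, REGULARITY, AND THE LOCAL KOLMOGOROFF CONDITION

Let $F(p,q)=p/q$. At a representation $(p,q)$ of $r$, its derivative is $(p',q')\mapsto(p'-rq')/q$.

Let $(r,Z)$ be critical. By Lemma 1, the restriction of $F$ to $W(r,Z)\cap(P\times Q_+)$ has rank at most $\kappa$ everywhere. Evaluation on a finite set that determines the elements of $\operatorname{span}(PQ)$ is continuous and injective on $R$. It turns the image of this restriction into a semialgebraic set of dimension at most $\kappa$ (see [11]). Hence
$$\dim\{r'\in R: r'=r\text{ on }Z\}\le\kappa.\tag{3}$$

In the other direction, take $r_0=p_0/q_0$ and $Z$ from Theorem 8, and a basis $g_i=p_i-r_0q_i$ $(1\le i\le\kappa)$ of $V(r_0,Z)$. For small $s>0$ put
$$r_i=\frac{p_0+sp_i}{q_0+sq_i}=r_0+\frac{sg_i}{q_0+sq_i},\qquad r_-=\min_{0\le i\le\kappa}r_i,\qquad r_+=\max_{0\le i\le\kappa}r_i.\tag{4}$$
On the affine span of these $\kappa+1$ parameter pairs, $F$ is an immersion at $(p_0,q_0)$. So for small $s$ it maps their convex hull homeomorphically onto a set $\Delta\subset R$ of dimension $\kappa$. Every member of $\Delta$ lies between $r_-$ and $r_+$, and $r_-=r_+=r_0$ on $Z$.

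THEOREM 9. *For every $w\in C[0,1]$, the set of best uniform approximations to $w$ from $R$ has dimension at most $\kappa$. Equality holds for some $w$.*

*Proof.* Let $r$ be a best approximation to $w\notin R$. By the characterization theorem [3, Chapter 5], there is a critical pair $(r,Z)$ whose relation $c$ satisfies $w-r=\|w-r\|_\infty\operatorname{sgn}c$ on $Z$. Any other best approximation $r'$ has $c(r'-r)\ge0$ on $Z$. Now (1) and (3) give the bound.

For equality we may assume $\kappa>0$, and we use the usual construction from Haar's theorem. Let $c$ be the relation of the critical pair in (4). Choose a continuous $\chi$ with $|\chi|\le1$ and $\chi=\operatorname{sgn}c$ on $Z$, and a number $E>\|r_+-r_-\|_\infty$. Put
$$w=\tfrac12(r_++r_-)+\chi\cdot\big(E-\tfrac12(r_+-r_-)\big).$$
Every $r\in\Delta$ has $\|w-r\|_\infty\le E$. A function $r'\in R$ with error less than $E$ would satisfy $c(r'-r_0)>0$ on $Z$, contrary to (1). ∎

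Now let $l<u$ be continuous, and let $R(l,u)=\{r\in R:l\le r\le u\}$ be the feasible set. Let $\|\cdot\|$ be a norm on $C[0,1]$ with $\|\cdot\|\le C\|\cdot\|_\infty$, for instance an $L_p$-norm.

The notions of [1] take the following form. At a feasible $r=p/q$, the *linearized cone* consists of those $h\in T_r/q$ with $h\ge0$ where $r=l$ and $h\le0$ where $r=u$. The problem is *regular* if, at every feasible point, some $h\in T_r/q$ satisfies these inequalities strictly. The *local Kolmogoroff condition* requires that for each $h$ in the cone there be a linear functional $\Lambda$ with
$$\|\Lambda\|\le1,\qquad\Lambda(w-r)=\|w-r\|,\qquad\Lambda(h)\le0.$$

THEOREM 10. *If $\dim R(l,u)>\kappa$, the problem is regular, and every best approximation from $R(l,u)$ satisfies the local Kolmogoroff condition.*

*Proof.* Suppose regularity fails at $r$. The two contact sets are compact and disjoint. The separation theorem and Carathéodory's theorem give a critical pair $(r,Z)$ with $r=l$ where $c>0$ and $r=u$ where $c<0$. By (1) and (3), $\dim R(l,u)\le\kappa$. The second assertion follows from [1, Theorem 5]. ∎

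THEOREM 11. *Let $(P,Q)$ not be ordinary, and let $\|\cdot\|\le C\|\cdot\|_\infty$. There are continuous $l<u$ and $w$ such that $\dim R(l,u)=\kappa$, and $w$ has a unique best approximation from $R(l,u)$, which is normal and violates the local Kolmogoroff condition.*

*Proof.* Take $r_0,Z,Y$ from Theorem 8, with relation $c$. Dividing $P$ and $Q$ by $q_0$, we may assume $q_0=1$. Let $V=V(r_0,Z)$. We shall construct a constraint that acts on feasible functions but is absent from the linearized cone.

The continuous function $\nu(x)=\|\delta_x\|_{V^*}$ vanishes on $Z$ but not everywhere. So there are points $y_k\to y$ with
$$\nu(y)=0,\qquad\nu(y_k)>0,\qquad\delta_{y_k}/\nu(y_k)\to\lambda\ne0\ \text{ in }V^*.$$
If $y\in Z$, choose the sign of $c$ so that $c(y)>0$.

The restriction of $\|\cdot\|$ to $V$ is differentiable on a dense set. Let $e\ne0$ be such a point, with derivative $\mu\in V^*$. If $\kappa\ge2$ we can take $\mu\notin\mathbb R\lambda$, since otherwise the norm would vanish on $\ker\lambda$.

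A proper subspace of $V^*$ contains $\delta_z$ for only finitely many $z\in Y$. So we can choose $z_1,\dots,z_{\kappa-1}\in Y$ such that any $\kappa$ of $\lambda,\mu,\delta_{z_1},\dots,\delta_{z_{\kappa-1}}$ are independent. Then
$$\mu=\mu_0\lambda+\sum_{j\ge1}\mu_j\delta_{z_j}$$
with all coefficients nonzero. Replacing $e$ by $-e$ if necessary, assume $\mu_0>0$. On the simplicial cone
$$O=\{g\in V:\lambda(g)\ge0,\ \mu_jg(z_j)\ge0\text{ for }j\ge1\}$$
we have $\mu(g)\ge\gamma\|g\|_\infty$ for some $\gamma>0$.

Let $\varepsilon>0$. In (4) take the basis $g_i$ from the interior of $O$, and take $s$ so small that $\|r_i-r_0\|_\infty\le\varepsilon$. Define the nonempty disjoint sets
$$A=\{x\in Z:c(x)>0\}\cup\{y\}\cup\{z_j:\mu_j>0\},$$
$$B=\{x\in Z:c(x)<0\}\cup\{z_j:\mu_j<0\}.$$
With $K=\{y,y_1,y_2,\dots\}$, put
$$l(x)=r_-(x)-\varepsilon\min\{\operatorname{dist}(x,A),\ \nu(x)^2+\operatorname{dist}(x,K)\},$$
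$$u(x)=r_+(x)+\varepsilon\operatorname{dist}(x,B).$$
Then $l<u$. Moreover $r_0=l$ exactly on $A$, and $r_0=u$ exactly on $B$. Since $\Delta\subset R(l,u)$, (1) and (3) give $\dim R(l,u)=\kappa$.

Let $r=p/q$ be feasible, with $\|q\|_\infty=1$, and let $g=q(r-r_0)$. By (1), $g\in V$, and the bounds at $z_j$ give $\mu_jg(z_j)\ge0$. For large $k$ all $g_i(y_k)$ are positive, so $r_-(y_k)=r_0(y_k)$ and $g(y_k)\ge-\varepsilon\nu(y_k)^2$. Hence $\lambda(g)\ge0$, and $g\in O$.

Also $\|r-r_0\|_\infty\le2\varepsilon$. As $\varepsilon\to0$, any limit $q^*$ of such denominators satisfies $r_0q^*\in P$, $q^*\ge0$ and $\|q^*\|_\infty=1$. Normality forces $q^*=1$. So we may fix $\varepsilon$ such that $C\|1/q-1\|_\infty\le\gamma/2$ for all feasible $r$. For $w=r_0-e$ we then have
$$\|w-r\|=\|e+g/q\|\ge\|e\|+\mu(g)-\tfrac\gamma2\|g\|_\infty\ge\|w-r_0\|+\tfrac\gamma2\|g\|_\infty.$$
Thus $r_0$ is the unique best approximation.

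Finally, let $h\in V$ satisfy $\lambda(h)=-1$ and $h(z_j)=0$ for all $j$. It vanishes on $A\cup B$, so it belongs to the linearized cone. By normality, this cone is the same for all representations of $r_0$. By the choice of $e$, every $\Lambda$ with $\|\Lambda\|\le1$ and $\Lambda(-e)=\|e\|$ equals $-\mu$ on $V$. Hence $\Lambda(h)=\mu_0>0$ for all such $\Lambda$. ∎

## 7. APPLICATIONS TO SPECIAL FAMILIES

EXAMPLE 1. Restricted range, case (a) of [1, Section 7]. Let $P=\operatorname{span}\{1,x^2\}$ and $Q=\operatorname{span}\{1,x\}$, so that $\kappa=1$. Put
$$r_0=\frac1{3-2x},\qquad h=\frac{x(1-x)(1-2x)}{(3-2x)^2},$$
$$l=r_0-x^2(1-x),\qquad u=r_0+|1-2x|.$$
The functions $(1-sx^2)/(3-2x-sx)$, $0\le s\le\frac12$, are feasible.

For any feasible $p/q$, the cubic $g=(3-2x)p-q$ satisfies $g(0)-2g(\frac12)+g(1)=0$. The bounds force all three values to vanish, so $g=\theta x(1-x)(1-2x)$. The lower bound near 0 gives $\theta\ge0$. Therefore $r_0$ is a best approximation to $w=r_0-h$ in every $L_p$, $1\le p\le\infty$. But $w-r_0$ itself lies in the linearized cone, so the local Kolmogoroff condition fails.

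EXAMPLE 2. One constraint on a coefficient, cases (b) and (c) of [1, Section 7]. Consider algebraic rational functions with numerator $\sum_0^Na_jx^j$ and positive denominator of degree at most $M$, where $M\ge1$. Fix $0<i<N$. *Under either constraint $a_i=0$ or $a_i\ge0$, the largest dimension of a set of best uniform approximations is $\min(N-1,M)$.*

For $a_i=0$, the numerators form a Haar space $P$ by Descartes' rule, with $n=N$ and $m=M+1$. The products span a space of dimension $n+m$, whereas an ordinary pair gives $n+m-1$. The pair is not proportional either, since it would then be ordinary. Theorem 9 gives the assertion.

For $a_i\ge0$, choose the sign of $c$ in the second half of the proof of Theorem 9 so that $\sum c(x)x^i\le0$. A function $p'/q'$ with error less than $E$ would give
$$0<\sum_Z c\,(p'-r_0q')=a_i\sum_Z c(x)x^i\le0.$$
So $\Delta$ still consists of best approximations.

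For the upper bound, suppose a best approximation has a representation with $a_i>0$. It is then best without the constraint, since a small step in the parameters toward a better function would reduce the error. Hence it is unique. Otherwise all best approximations satisfy $a_i=0$, and the previous case applies.

EXAMPLE 3. Quotients of exponential sums. Let $A,B\subset\mathbb R$ have $n,m\ge2$ elements, and let $P$ and $Q$ be spanned by $e^{ax}$ $(a\in A)$ and $e^{bx}$ $(b\in B)$.

An ordinary pair has $|A+B|=n+m-1$. This means that $A$ and $B$ are arithmetic progressions with the same difference, and such progressions do give ordinary pairs. If $P=\sigma Q$, then $\sigma$ is an exponential sum, and any one of its exponents translates $B$ onto $A$.

So $\kappa=0$ for progressions with the same difference, $\kappa=n-2$ for other pairs of translates, and $\kappa=\min(n,m)-1$ in all remaining cases.
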